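# Estimated preferences in paired cluster instrumental variable studies: a sharp cluster-size threshold and minimax exponents for effect ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matched studies that use physicians' preference as an instrument can be analyzed as cluster-randomized encouragement experiments. However, the identity of the encouraged cluster is often inferred from the treatments of the patients under study. We determine how large the clusters must be for this to cost nothing to first order. Our model has $K$ given pairs of clusters of size $n$, binary treatments and outcomes, independent and identically distributed patients within each pair, no defiers, and compliance rates of at least a known $\iota$. We let $K\to\infty$, $\iota\to0$ and $2n\iota^2/\log K\to\rho\in(0,\infty)$. Labeling clusters by their treatment fractions reproduces the experiment's inference for the pooled effect ratio when $\rho>1$. When $\rho<1$, it can reject a true null hypothesis with probability tending to one. We prove that there is a constant $\rho^*\in(2/7,1/3]$ such that bias-corrected labels reproduce that inference when $\rho>\rho^*$, and no procedure does so when $\rho<\rho^*$. The required cluster size can thus be divided by 3, but not by 3.5. For both the pooled and the average cluster effect ratio, the minimax error is $K^{-\min\{\Psi(\rho),1/2\}+o(1)}$, where $\Psi$ is the value of an obstacle problem in the complex plane.

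**Keywords:** Effect ratio; Instrumental variable; Minimax lower bound; Physician preference; Potential theory; Weak monotonicity

## 1 Introduction

### 1.1 Preference-based instruments and unobserved encouragement

Physicians differ in how readily they use a treatment, so a patient who happens to see a high-preference physician has been encouraged to receive it. Zhang, Heng, MacKay and Ye (2020), henceforth ZHMY, turned this observation into a study design. They pair similar physicians with different preferences and analyze the pairs as a cluster-randomized encouragement experiment. They give tests for the pooled effect ratio (PER) and, under a lower bound on compliance, for the average cluster effect ratio (ACER).

An experimenter knows which cluster was encouraged, and the theory of ZHMY assumes this knowledge. Preference, however, is rarely recorded. In their application it is measured by the fraction of a surgeon's operations that used the treatment. A low-preference surgeon who happens to see many severe cases may then be labeled as encouraged, and the same cases also affect her outcomes. Such errors are rare in large clusters, but their bias does not average out over pairs.

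### 1.2 Our contribution

We ask how far the analogy with an experiment extends when the labels must be learned. We use a model that is otherwise favorable: the pairs are given, matching is exact, and the latent instrument is valid and monotone. Section 2 states the model and the asymptotic regime, in which the compliance bound $\iota$ tends to zero and $2n\iota^2/\log K\to\rho$.

Section 3 shows that the threshold for the usual labels is $\rho=1$. Section 4 shows that the threshold over all procedures is a constant $\rho^*\in(2/7,1/3]$. Below it, the sign of an effect ratio cannot be determined even when its magnitude is polynomially larger than $K^{-1/2}$. Above it, corrected labels can be inserted into the PER test of ZHMY with no first-order loss. We also find the minimax exponent of both estimands for every $\rho$. We characterize $\rho^*$ exactly, but we do not have a closed form for it.

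Our PER is a local average treatment effect under weak monotonicity, for which Słoczyński (2020) proposed reordering the instrument by the sign of the first stage. Our lower bound uses the duality approach of Polyanskiy and Wu (2019). Supplementary Material A discusses these and other precedents, and Supplementary Material B contains the proofs.

### 1.3 Application: echocardiography during bypass surgery

ZHMY studied the effect of transesophageal echocardiography on 30-day mortality. They used 204 pairs of surgeons with about 46 patients per surgeon, and considered compliance bounds of 0.20 and 0.10. Section 5 shows that these two choices fall on opposite sides of $\rho^*$.

## 2 Notation and setup

### 2.1 General setup and IV assumptions

Index pairs by $k=1,\dots,K$, clusters within a pair by $j=1,2$, and patients by $i=1,\dots,n$. Each patient has binary potential treatments $D_T,D_C$ under encouragement and control, and binary potential outcomes $R(1),R(0)$ with and without treatment. The label $S_k$ equals $1$ if cluster $k1$ is encouraged and $-1$ if cluster $k2$ is.

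- **A1 Exact matching.** The vectors $(D_T,D_C,R(1),R(0))$ of all patients are independent. The $2n$ patients in pair $k$ share a law $P_k$.
- **A2 Valid instrument.** The $S_k$ are independent fair signs, independent of the patients. A patient's treatment $D_{kji}$ is $D_T$ in the encouraged cluster and $D_C$ in the other. Her outcome is $R_{kji}=R(D_{kji})$.
- **A3 No defiers and strict relevance.** We have $D_T\ge D_C$ and $\iota_k=P_k(D_T>D_C)\ge\iota$, where $\iota$ is known.

The laws $P_1,\dots,P_K$ are otherwise arbitrary, and "uniformly" always means over all such laws. The analyst sees every $(D_{kji},R_{kji})$ but not the $S_k$. Procedures may be randomized. Throughout, $L=\log K$ and

$$K\to\infty,\qquad \iota\to0,\qquad 2n\iota^2/L\to\rho\in(0,\infty).\tag{1}$$

In particular, $L=o(n)$. With $\beta_k=\mathbb E_{P_k}\{R(1)-R(0)\mid D_T>D_C\}$, the estimands are

$$\lambda_{\rm PER}=\frac{\sum_k\iota_k\beta_k}{\sum_k\iota_k},\qquad \lambda_{\rm ACER}=\frac1K\sum_k\beta_k.$$

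**Remark 1.** ZHMY define these quantities for the realized patients. Their versions differ from ours by $O_p(K^{-1/2})$ uniformly (Section B.8), so our lower bounds of larger order apply to them too.

### 2.2 When does a study replicate the experiment?

For $\lambda\in[-1,1]$, put

$$W_k(\lambda)=\sum_{i=1}^n\{(R_{k1i}-\lambda D_{k1i})-(R_{k2i}-\lambda D_{k2i})\},\qquad Y_k(\lambda)=S_kW_k(\lambda).$$

The basic form of the ZHMY test of $\lambda_{\rm PER}=\lambda$ compares $\sqrt K\,\overline Y/s_Y$ with a normal quantile. Here $\overline Y$ and $s_Y^2$ are the sample mean and variance of the $Y_k(\lambda)$.

**Definition 1.** Statistics $\widehat Y_k(\lambda)$, computed without the labels, *replicate the experiment* if, uniformly in the laws and in $\lambda$,

$$\sum_k(\widehat Y_k-Y_k)=o_p(\sqrt{Kn}),\qquad \sum_k(\widehat Y_k-Y_k)^2=o_p(Kn).$$

These conditions change both $\sqrt K\,\overline Y$ and $s_Y$ by $o_p(\sqrt n)$. Hence the two studentized statistics differ by $o_p(1)$ whenever the experiment's statistic and $n/s_Y^2$ are bounded in probability.

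## 3 Inference with plug-in labels

The plug-in label is $\widehat S_k=\operatorname{sgn}\sum_i(D_{k1i}-D_{k2i})$, with $\operatorname{sgn}0=0$.

**Example 1.** In every pair, let compliers have probability $\iota$, and let always-takers and never-takers each have probability $(1-\iota)/2$. Set $R(1)=R(0)=1$ for always-takers and $R(1)=R(0)=0$ for everyone else. The treatment affects no one.

**Proposition 1.** *Assume A1–A3 and (1). If $\rho>1$, the statistics $\widehat S_kW_k(\lambda)$ replicate the experiment. If $\rho<1$, the test of $\lambda_{\rm PER}=0$ based on them rejects with probability tending to one in Example 1.*

**Remark 2.** Shrinking doubtful labels toward zero does not remove their bias. In Example 1, $\widehat S_k$ is the Bayes classifier based on the treatments. So every $[-1,1]$-valued function $a$ of the treatments satisfies
$$1-\mathbb E(S_ka)\ge{\rm pr}(\widehat S_k\ne S_k)=K^{-\rho/2+o(1)}.$$
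The corrected labels below are allowed to leave $[-1,1]$.

## 4 A sharp threshold and the minimax exponents

### 4.1 An obstacle problem

The normalized first stage $x_k=S_k\iota_k/\iota$ lies in $\Gamma=\{x\in\mathbb R:|x|\ge1\}$. For $z\in\mathbb C$, let $d(z)$ be the distance from $z$ to $\Gamma$.

**Definition 2.** Let $\mathcal U_\rho$ be the set of subharmonic functions $u$ on $\mathbb C$ such that

$$u\le0\ \text{ on }\Gamma,\qquad u(z)\le\tfrac12\{1+\rho\,d(z)^2\}\ \text{ on }\mathbb C.$$

Define $\Psi(\rho)=\sup\{u(0):u\in\mathcal U_\rho\}$.

To interpret this, extend the bias of an estimator analytically in $x_k$, and think of $u$ as its normalized log-modulus. The first constraint says that the bias is small on the parameter space. The second describes the growth permitted by a variance that $K$ pairs can average away.

**Lemma 1.** *The function $\Psi$ is nondecreasing, concave and continuous on $(0,\infty)$. For $\rho<1$,*

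$$\sqrt{\rho(1-\rho)}\le\Psi(\rho)\le\sqrt\rho,\qquad \Psi(\rho)<\tfrac14+\tfrac78\rho.$$

*There is a unique $\rho^*$ with $\Psi(\rho^*)=1/2$, and $2/7<\rho^*\le1/3$.*

### 4.2 A lower bound for all procedures

**Proposition 2.** *Assume A1–A3 and (1) with $\rho<\rho^*$. Fix $\gamma>\Psi(\rho)$, and let $\lambda$ denote either estimand. For every sequence of tests of $\lambda\le-K^{-\gamma}$ against $\lambda\ge K^{-\gamma}$, the two worst-case error probabilities sum to at least $1-o(1)$. This remains true if all $|\beta_k|$ are known to be at most any fixed positive constant.*

Since $\Psi(\rho)<1/2$, we may take $\gamma<1/2$. With the labels observed, the sign of $\sum_kY_k(0)$ would then solve the same problem for the PER with vanishing error.

### 4.3 Corrected labels that attain the bound

We approximate $\operatorname{sgn}x$ and $1/x$ on $\Gamma$ by entire functions, and estimate those functions without bias. Let $\zeta$ have density $\pi^{-1}e^{-|\zeta|^2}$ on $\mathbb C$.

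**Lemma 2.** *Let $N_\pm$ be independent Poisson variables with means $m(1\pm\iota x)$, and put $s^2=1/(2m\iota^2)$. For an entire function $F$ that is real on $\mathbb R$, define $U_j$ and $\widehat F$ by*

$$\Big(1+\frac{t}{2m\iota}\Big)^{N_+}\Big(1-\frac{t}{2m\iota}\Big)^{N_-}=\sum_jU_jt^j,\qquad \widehat F=\sum_jF^{(j)}(0)U_j.$$

*If either right-hand side below is finite, then $\mathbb E\widehat F=F(x)$ and*

$$\mathbb E\widehat F^2=\mathbb E|F(x+s\zeta)|^2,\qquad {\rm var}\,\widehat F\le s^2\,\mathbb E|F'(x+s\zeta)|^2.$$

**Lemma 3.** *Let $0<\rho_1<\rho_2$ and $0<\gamma<\Psi(\rho_1)$. For all large $K$, there is an even entire function $h$, nonnegative on $\mathbb R$, with $h(0)\ge1$, $\int_0^1h\ge1$, and*

$$h(x)\le\frac{K^{-\gamma}}{(1+|x|)^4}\quad(x\in\Gamma),\qquad |h(z)|\le\frac{K^{-\gamma+\{1+\rho_2d(z)^2\}/2}}{(1+|z|)^4}\quad(z\in\mathbb C).$$

Given $0<\gamma<\Psi(\rho)$, use the continuity of $\Psi$ to choose $\rho_1<\rho_2<\rho$ with $\gamma<\Psi(\rho_1)$. Choose an integer $J$ with $\rho(1-2/J)>\rho_2$. With $h$ from Lemma 3, set

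$$G(z)=\frac{\int_0^zh}{\int_0^\infty h},\qquad H(z)=\frac{1-h(z)/h(0)}{z},\qquad m=n(1-2/J).$$

**Algorithm 1.** *Effect ratios with corrected labels.*

1. Split $\{1,\dots,n\}$ into folds $I_1,\dots,I_J$ whose sizes differ by at most one. Let $W_{kl}(\lambda)$ be the part of $W_k(\lambda)$ that comes from $I_l$.
2. For each $k$, $l$ and $j$, draw an independent Poisson$(m)$ number and select that many patients, in index order, from cluster $kj$ outside $I_l$. If any cluster has too few patients, return zero for all outputs.
3. Among the patients selected for $(k,l)$, let $N_+$ count the treated in cluster 1 and the untreated in cluster 2. Let $N_-$ count the rest. Compute $\widehat G_{kl}$ and $\widehat H_{kl}$ as in Lemma 2.
4. Set $\widehat Y_k(\lambda)=\sum_l\widehat G_{kl}W_{kl}(\lambda)$. Let $\widehat\lambda_{\rm PER}$ minimize $|\sum_k\widehat Y_k(\lambda)|$ over $[-1,1]$.
5. Let $\widehat\lambda_{\rm ACER}$ be $(K|I_1|\iota)^{-1}\sum_k\widehat H_{k1}W_{k1}(0)$, truncated to $[-1,1]$.

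**Proposition 3.** *Assume A1–A3 and (1), and let $0<\gamma<\Psi(\rho)$. Then, uniformly,*

$$\mathbb E|\widehat\lambda_{\rm PER}-\lambda_{\rm PER}|=O\{K^{-\gamma}+(KL)^{-1/2}\},\qquad \mathbb E|\widehat\lambda_{\rm ACER}-\lambda_{\rm ACER}|=O\{L(K^{-\gamma}+K^{-1/2})\}.$$

*If $\gamma>1/2$, the statistics $\widehat Y_k(\lambda)$ replicate the experiment.*

Combining the two directions gives our main result.

**Proposition 4.** *Assume A1–A3 and (1).*

*(a) Statistics that replicate the experiment exist if $\rho>\rho^*$, and do not exist if $\rho<\rho^*$.*

*(b) For either estimand $\lambda$,*

$$\inf_{\widehat\lambda}\ \sup_{P_1,\dots,P_K}\mathbb E|\widehat\lambda-\lambda|=K^{-\min\{\Psi(\rho),\,1/2\}+o(1)}.$$

*(c) If $\rho>\rho^*$, the minimax error for the PER has order $(K\log K)^{-1/2}$, whether or not the labels are observed.*

**Remark 3.** Lemma 3 rests on an existence theorem. For replication at any $\rho>1/3$, however, an explicit hyperbolic cosine suffices; see Section B.6. We leave replication at $\rho=\rho^*$ open.

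## 5 Application

Take $K=204$ and $n=46$. The table gives $2n\iota^2/\log K$ and the approximate cluster sizes at which this ratio crosses our thresholds.

| $\iota$ | Ratio at $n=46$ | $n$ at $\rho=2/7$ | $n$ at $\rho=1/3$ | $n$ at $\rho=1$ |
|---|---|---|---|---|
| 0.20 | 0.69 | 19 | 22 | 66 |
| 0.10 | 0.17 | 76 | 89 | 266 |

With $\iota=0.20$, the design lies in the range where plug-in labels can fail and corrected labels succeed. With $\iota=0.10$, it lies below $\rho^*$, and Lemma 1 places the minimax exponent between 0.37 and 0.41.

These figures only locate the design on an asymptotic, worst-case scale. They do not show that the empirical findings of ZHMY are biased, and the median preference gap they report, 0.53, is well above either bound. Our model also omits unequal cluster sizes and the use of estimated preferences to form the pairs.

## Supplementary Material A: Literature Review

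Regard the pairs as strata and the cluster index as the instrument. Our model then satisfies weak monotonicity: the instrument has one direction in each stratum, but that direction is unknown. Andrews and Armstrong (2017) note this lack of knowledge in judge designs. Słoczyński (2020, Remark 3.6) proposed reordering the instrument and left the properties of the resulting estimator for future work. The preprint arXiv:2612.20223 develops reordered estimators. Its saturated version uses our plug-in labels and is intended for strata that are few relative to the sample size. Proposition 1 quantifies that requirement in our model, and Proposition 4 shows exactly how far it can be relaxed.

The failure in Example 1 is a form of many-instrument bias (Bekker, 1994). Jackknife methods (Angrist et al., 1999; Mikusheva and Sun, 2022) handle much weaker instruments than ours. With heterogeneous effects, however, the interacted specification weights $\beta_k$ by $\iota_k^2$ (see Słoczyński, 2020, Theorem 3.2), so it targets neither the PER nor the ACER.

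Estimating a smooth approximation without bias, with a dual construction of priors, is due to work including Lepski et al. (1999) and Cai and Low (2011). Wu and Yang (2019) combine it with Poisson sampling and a gap around zero. Polyanskiy and Wu (2019) characterize the risk for separable functionals by a $\chi^2$ modulus of continuity, and use complex analysis to find transitions to the parametric rate in other models. Step 2 of Section B.4 is a version of their duality. Their general theorem leaves the modulus to be evaluated in each model, and the corresponding evaluation is our main task.

Approximating a subharmonic function by means of the Ohsawa–Takegoshi theorem follows Demailly (1992). Lemma 4 is a classical polarization argument, and the explicit function in Section B.6 is a Dolph–Chebyshev type window from signal processing. We are not aware of an earlier determination of the threshold or the exponents in Proposition 4.

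## Supplementary Material B: Proofs

Positive constants $C$ and $c$ do not depend on $K$, $k$, $\lambda$ or the laws $P_k$.

### B.1: Tools from potential theory

We use three known facts.

**(F1)** Let $u$ be subharmonic near the disc $|z-x|\le1$. Suppose $u\le M$ on the disc, where $M\ge0$, and $u\le0$ on one radius. Then $u(z)\le2M|z-x|^{1/2}$ on the disc.

This is the two-constants theorem (Ransford, 1995) in the slit disc. Mapping to a half-disc by a square root shows that the circle has harmonic measure at most $(4/\pi)\arctan|z-x|^{1/2}$.

**(F2)** (Ohsawa and Takegoshi, 1987.) There is an absolute constant $C$ with the following property. If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(0)>-\infty$, then some entire $f$ has $f(0)=1$ and

$$\int_{\mathbb C}|f|^2e^{-\varphi}(1+|z|^2)^{-2}\le Ce^{-\varphi(0)}.$$

**(F3)** (Hörmander, 1983, Theorem 4.1.9.) Let $u_K$ be subharmonic on $\mathbb C$ and locally uniformly bounded above, and suppose they do not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Along it, $\limsup\sup_Bu_K\le\sup_Bu$ for every compact $B$.

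**Lemma 4.** *If $u\in\mathcal U_\rho$, then $u(x_0)\le\Psi(\rho)$ for every real $x_0$.*

*Proof.* By symmetry, assume $x_0>0$. Set $\widetilde u(z)=\max\{u(z),u(x_0-\bar z)\}$ when $\operatorname{Re}z\le x_0/2$, and $\widetilde u=u$ elsewhere. This function is upper semicontinuous, and it is subharmonic off the dividing line. It equals $u$ on that line and is at least $u$ everywhere, so the submean inequality also holds on the line.

If $\operatorname{Re}z\le x_0/2$, reflection preserves $\operatorname{Im}z$ and does not decrease $|\operatorname{Re}z|$. It therefore does not increase $d$, and it sends points of $\Gamma$ to $\Gamma$. Thus $\widetilde u\in\mathcal U_\rho$, and $\widetilde u(0)\ge u(x_0)$. ∎

### B.2: Proof of Proposition 1

Condition on the labels. Then

$$\mathbb EW_k(\lambda)=nS_k\iota_k(\beta_k-\lambda),\qquad{\rm var}\,W_k(\lambda)\le2n.\tag{2}$$

Hoeffding's inequality gives ${\rm pr}(\widehat S_k\ne S_k)\le e^{-n\iota_k^2}$. It also shows that, with probability tending to one, $|W_k|\le2n\iota_k+C\sqrt{nL}\le Cn\iota_k$ for all $k$. For $a=1,2$ and large $K$, the function $t^ae^{-nt^2}$ decreases on $t\ge\iota$. Therefore

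$$\mathbb E\sum_k(n\iota_k)^a1\{\widehat S_k\ne S_k\}\le K(n\iota)^ae^{-n\iota^2}=n^{a/2}K^{1-\rho/2+o(1)}.$$

For $\rho>1$, Markov's inequality gives both conditions of Definition 1.

In Example 1, $Y_k=Y_k(0)$ is the encouraged-minus-control number of always-takers. So $\mathbb EY_k=0$ and $\mathbb EY_k^2\le n/2$. The corresponding difference $\Delta_k$ in the number treated satisfies $\Delta_k\ge Y_k$, and $\Delta_k+n$ is binomial with parameters $2n$ and $(1+\iota)/2$.

The plug-in statistic is $\widehat Y_k=Y_k\operatorname{sgn}\Delta_k$. Hence $\widehat Y_k-Y_k$ is always nonnegative, and it is at least $2\sqrt n$ when $\Delta_k\le-\sqrt n$. The binomial moderate deviation estimate gives

$${\rm pr}(\Delta_k\le-\sqrt n)=e^{-\{1+o(1)\}n\iota^2}=K^{-\rho/2+o(1)}.$$

Thus $\mathbb E\widehat Y_k\ge\sqrt nK^{-\rho/2+o(1)}$, while $\mathbb E\widehat Y_k^2\le n/2$. For $\rho<1$, the inequalities of Chebyshev and Markov show that the studentized statistic tends to infinity in probability. ∎

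### B.3: Proof of Lemma 1

The obstacle is affine and nondecreasing in $\rho$, and convex combinations preserve subharmonicity. Hence $\Psi$ is nondecreasing and concave. It is finite, and therefore continuous.

Write $z=x+iy$ and $\sqrt{1-z^2}=g+iv$ with $g\ge0$. The function $g$ is continuous, vanishes on $\Gamma$, and is positive and harmonic elsewhere. It is therefore subharmonic, and $g(0)=1$. Eliminating $v$ from $g^2-v^2=1-x^2+y^2$ and $gv=-xy$ gives, off $\Gamma$,

$$y^2=g^2-1+\frac{x^2}{x^2+g^2},\qquad d^2=g^2-1+\eta,\qquad \eta=(1-|x|)_+^2+\frac{x^2}{x^2+g^2}.\tag{3}$$

*Lower bounds.* For $\rho<1$, (3) gives
$$1+\rho d^2\ge1-\rho+\rho g^2\ge2\sqrt{\rho(1-\rho)}\,g.$$
Hence $\Psi(\rho)\ge\sqrt{\rho(1-\rho)}$.

Next we show that $g/2\in\mathcal U_{1/3}$, which amounts to $g^2-3g+2+\eta\ge0$. For fixed $g$, the quantity $\eta$ increases with $|x|$ on $|x|\ge1$, so it suffices to take $|x|\le1$. With $|x|=t\sin\theta$ and $g=t\cos\theta$,

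$$g^2-3g+2+\eta=\big(t-\tfrac32\cos\theta-\sin\theta\big)^2+\tfrac34(\cos\theta-2\sin\theta)^2\ge0.$$

Thus $\Psi(1/3)\ge1/2$. Finally, $1-x^2\le\frac12+(1-|x|)_+^2$, so $\operatorname{Re}(1-z^2)\in\mathcal U_2$ and $\Psi(2)\ge1$.

*Upper bounds.* Let $u\in\mathcal U_\rho$. After averaging with $u(-z)$, we may assume that $u$ is even, and hence a subharmonic function of $z^2$. Then $U(\omega)=u(\sqrt{1-\omega^2})$ is subharmonic in $\omega=g+iv$. It is nonpositive on $g=0$, and $U(1)=u(0)$. By (3), it is bounded above on every strip $0\le g\le g_0$. For $g_0>1$, we may therefore bound $U(1)$ by integrating the boundary bounds against harmonic measure. The line $g=g_0$ has harmonic measure $1/g_0$.

On this line $\eta\le1$, because $(1-|x|)_+^2\le1/(1+x^2)\le g_0^2/(g_0^2+x^2)$. Hence $u(0)\le(1+\rho g_0^2)/(2g_0)$. Taking $g_0=\rho^{-1/2}$ gives $\Psi(\rho)\le\sqrt\rho$.

For $g_0=2$, harmonic measure on the line has density $\frac14\operatorname{sech}(\pi v/2)$. Therefore

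$$\Psi(\rho)\le\frac{1+\rho(3+\bar\eta)}4,\qquad\bar\eta=\int_0^\infty\eta\,\operatorname{sech}(\pi v/2)\,dv.$$

On that line, $v^2=x^2(x^2+3)/(x^2+4)$. So $x^2\le4v^2/3$ always, and $x^2\ge5v^2/4$ when $|x|\le1$. For $v\ge0$ it follows that

$$\eta\le\big(1-\tfrac{\sqrt5}2v\big)_+^2+\frac{v^2}{v^2+3}\le\big(1-\tfrac{\sqrt5}2v\big)_+^2+\frac v{2\sqrt3}.$$

For the first term, use $\operatorname{sech}t\le(1+t^2/2)^{-1}\le1-t^2/4$ for $t^2\le2$, noting that $\pi^2/5<2$. For the second, use $\int_0^\infty t\operatorname{sech}t\,dt=2\mathsf G$, where $\mathsf G<0.916$ is Catalan's constant. We obtain

$$\bar\eta\le\frac2{\sqrt5}\Big(\frac13-\frac{\pi^2}{600}\Big)+\frac{4\mathsf G}{\sqrt3\,\pi^2}<0.284+0.215<\frac12.$$

Thus $\Psi(\rho)<\frac14+\frac78\rho$, and in particular $\Psi(2/7)<1/2$. Concavity and $\Psi(2)\ge1$ make $\Psi$ strictly increasing wherever it is below 1. This proves the claims about $\rho^*$. ∎

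### B.4: Proof of Proposition 2

Choose $\rho_1>\rho$ and $\gamma'$ with $\Psi(\rho_1)<\gamma'<\min(\gamma,1/2)$. Fix $b\in(0,1)$, as small as desired, with $\rho(1+b^2)<\rho_1$. Put $A=\min(L,\iota^{-1/2})$, so that $A\to\infty$ and $A\iota\to0$.

*A submodel.* For $x\in[1,A]$ and $\beta=\pm b$, define a patient law as follows, writing $\sigma=2r-1$ for $r\in\{0,1\}$.

- Always-takers with $R(1)=R(0)=r$ have probability $\{1-\iota x(1+\beta\sigma)\}/4$.
- Never-takers with $R(1)=R(0)=r$ have probability $\{1-\iota x(1-\beta\sigma)\}/4$.
- Compliers have probability $\iota x$. Their $R(1)$ and $R(0)$ are independent, with means $(1+\beta)/2$ and $(1-\beta)/2$.

This law satisfies A3 and has complier effect $\beta$. Let $\mathbb E_0$ refer to the uniform distribution on the data of one pair. Given $S_k=\pm1$, the density of those data is $\Lambda_{\pm x}$, where

$$\Lambda_z=\prod_{j,i}(1+\iota z\xi_{ji}),\qquad\xi_{ji}=(-1)^{j-1}\{2D_{kji}-1+\beta(2R_{kji}-1)\}.$$

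Under $\mathbb E_0$, the $\xi_{ji}$ are independent copies of a symmetric variable $\xi$ with $|\xi|\le2$ and variance $1+b^2$. With the label hidden, the density is $\overline\Lambda_x=(\Lambda_x+\Lambda_{-x})/2$.

For now take $\beta=b$. Let $\pi_0$ be uniform on $[1,A]$, and put $q=\int\overline\Lambda_x\,d\pi_0$. For a real function $\phi$ of one pair's data, write $\|\phi\|^2=\mathbb E_0(\phi^2q)$ and $p_\phi(z)=\mathbb E_0\{\phi(\overline\Lambda_z-1)\}$. The latter is an even polynomial that vanishes at zero. Set $w(x)=x$ for the PER and $w(x)=1$ for the ACER. Define

$$e_K=\inf_\phi\Big\{\sup_{[1,A]}|1-p_\phi/w|+\tau\|\phi\|\Big\},\qquad\tau=\frac1{L\sqrt K}.$$

*Step 1: $e_K\ge K^{-\gamma'}$ for all large $K$.* Suppose instead that, along a subsequence, some $\phi$ has objective at most $e=K^{-\gamma'}$. Averaging $\phi$ over the interchange of the two clusters leaves $p=p_\phi$ unchanged and does not increase $\|\phi\|$. So we may assume $p(z)=\mathbb E_0\{\phi(\Lambda_z-1)\}$.

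Now $\|\phi\|^2$ is the average of $\mathbb E_0(\phi^2\Lambda_x)$ over $\{1\le|x|\le A\}$. Every interval of length $1/L$ in this set therefore contains a point $x$ with

$$\mathbb E_0(\phi^2\Lambda_x)\le2AL(e/\tau)^2=e^2K^{1+o(1)}.$$

For such $x$, every complex $z$ and large $K$,

$$\mathbb E_0\frac{|\Lambda_z-\Lambda_x|^2}{\Lambda_x}=\Big(1+\iota^2|z-x|^2\,\mathbb E_0\frac{\xi^2}{1+\iota x\xi}\Big)^{2n}-1\le K^{\rho_1|z-x|^2}.$$

Choose $x$ within $1/L$ of a point of $\Gamma$ nearest to $z$, and apply the Cauchy–Schwarz inequality to $p(z)-p(x)$. Since $|p(x)|\le2A\le eK^{1/2}$ for large $K$, we get

$$|p(z)|\le eK^{\{1+\rho_1d(z)^2\}/2+o(1)}\quad\text{locally uniformly in }z.\tag{4}$$

For the ACER, put $Q=1-p$, so that $Q(0)=1$.

For the PER, put $F(z)=p(z)/z$, $\kappa=1+1/L$ and $Q(z)=\{F(\kappa z)-F(z)\}/z$. Both $F$ and $Q$ are polynomials. We have $F(0)=0$, and $|F-\operatorname{sgn}|\le e$ on $1\le|x|\le A$. Telescoping gives

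$$1-e\le F(1)=\sum_{j\ge1}\kappa^{-j}Q(\kappa^{-j})\le L\max_{[0,1]}|Q|.$$

In both cases, $|Q|\le2e$ on $1\le|x|\le A/2$, and $\max_{[0,1]}|Q|\ge1/(2L)$. Moreover, $Q$ satisfies (4). For the PER, this holds because $d(\kappa z)=d(z)+o(1)$ locally uniformly, division by $z^2$ costs at most $L^2$ when $|z|\ge1/L$, and the maximum principle covers $|z|<1/L$.

Apply (F3) to $u_K=L^{-1}\log|Q/(2e)|$. A subsequence has a subharmonic limit $u$ with $\sup_{[0,1]}u\ge\gamma'$. Continuous upper bounds pass to this limit almost everywhere, and then everywhere by the submean inequality. Hence $u\le(1+\rho_1d^2)/2$. For each $x\in\Gamma$, (F1) gives $u_K(z)\le C|z-x|^{1/2}$ near $x$ for large $K$, so $u(x)\le0$.

Thus $u\in\mathcal U_{\rho_1}$. Lemma 4 now gives $\gamma'\le\Psi(\rho_1)$, a contradiction.

*Step 2: two priors.* Give $C[1,A]\oplus L^2(q)$ the sum of the two norms. Then $e_K$ is the distance from $(1,0)$ to the subspace $\{(p_\phi/w,\tau\phi)\}$. By the Hahn–Banach theorem, there are a signed measure $\mu$ of total variation at most 1 and a function $\psi$ with $\|\psi\|\le1$ such that

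$$\mu([1,A])=e_K,\qquad\int\frac{p_\phi}{w}\,d\mu=\tau\,\mathbb E_0(\phi\psi q)\quad\text{for all }\phi.$$

Put $d\nu=d\mu/w$, whose total variation is also at most 1. The second identity says that $f=\int(\overline\Lambda_x-1)\,d\nu$ equals $\tau\psi q$. Hence $\mathbb E_0(f^2/q)\le\tau^2$. Let $\tilde f$ and $\tilde q$ be the corresponding functions for $\beta=-b$, with the same $\nu$. They arise from $f$ and $q$ by flipping all outcomes, so they satisfy the same bound.

Let $\pi$ be $|\nu|/2$ plus the multiple of $\pi_0$ that makes its mass 1. Then $\pi\ge|\nu|/2$ and $\pi\ge\pi_0/2$. Define probability measures on $[1,A]\times\{-b,b\}$ by

$$\Pi_\pm(dx,\beta)=\tfrac12\pi(dx)\pm\frac{\beta}{4b}\,\nu(dx).$$

The resulting densities $M_\pm$ of one pair's data satisfy $M_+-M_-=(f-\tilde f)/2$ and $M_++M_-\ge(q+\tilde q)/2$. Consequently

$$\mathbb E_0\big(\sqrt{M_+}-\sqrt{M_-}\big)^2\le\tfrac12\mathbb E_0\frac{(f-\tilde f)^2}{q+\tilde q}\le\tfrac12\mathbb E_0\Big(\frac{f^2}q+\frac{\tilde f^2}{\tilde q}\Big)\le\tau^2.$$

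Draw the parameters $(x_k,\beta_k)$ of the $K$ pairs independently from $\Pi_+$, or independently from $\Pi_-$. The total variation distance between the two laws of the whole data set is at most $\sqrt K\tau=1/L$.

*Step 3: separation.* The estimand is $\lambda=\sum_kw(x_k)\beta_k/\sum_kw(x_k)$. Under $\Pi_\pm$, each term in the numerator has mean $\pm be_K/2$ and absolute value at most $bA$. The denominator is at most $KA$. By Chebyshev's inequality, $\pm\lambda\ge be_K/(4A)$ with probability at least $1-16A^2/(Ke_K^2)$.

By Step 1, this probability tends to one, and $be_K/(4A)\ge K^{-\gamma}$ for large $K$. The two priors thus concentrate on the two hypotheses, while their data laws have total variation distance $o(1)$. ∎

### B.5: Proof of Lemma 2

Write $U(t)=\sum_jU_jt^j$. The Poisson generating function gives

$$\mathbb E\{U(t)U(t')\}=\exp\{(t+t')x+s^2tt'\}.$$

Expand $e^{-tx}U(t)=\sum_jV_jt^j$, where $V_0=1$. Poisson variables have all exponential moments, so we may compare coefficients. This gives $\mathbb E(V_jV_l)=1\{j=l\}s^{2j}/j!$.

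Since $U$ is a polynomial, Taylor's formula yields the pointwise identity

$$\sum_jF^{(j)}(x)V_j=\sum_lU_l\sum_a\frac{(-x)^a}{a!}F^{(l+a)}(x)=\widehat F.$$

The series on the left is orthogonal. The squared norms of its terms sum to $\sum_js^{2j}F^{(j)}(x)^2/j!$. This equals $\mathbb E|F(x+s\zeta)|^2$, by Parseval's identity on circles and $\mathbb E|\zeta|^{2j}=j!$.

Dropping the term $j=0$ and using $1/j!\le1/(j-1)!$ bounds the remaining sum by $s^2\mathbb E|F'(x+s\zeta)|^2$. Under either finiteness assumption, the series therefore converges in $L^2$, and all three claims follow. ∎

### B.6: Proof of Lemma 3

Choose $u\in\mathcal U_{\rho_1}$ with $u(0)=\gamma+4\epsilon$ for some $\epsilon>0$, and fix $\rho'\in(\rho_1,\rho_2)$. Let $u_\delta(z)$ be the supremum of $u$ on the disc of radius $\delta$ about $z$. For a small fixed $\delta\in(0,1)$,

$$u_\delta\le\epsilon\ \text{ on }\Gamma,\qquad u_\delta\le\epsilon+\tfrac12(1+\rho'd^2)\ \text{ on }\mathbb C,\qquad u_\delta\le u(0)+\epsilon\ \text{ on }|z|\le\delta.\tag{5}$$

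These bounds follow, respectively, from (F1), from $\rho_1(d+\delta)^2\le\rho'd^2+C\delta^2$, and from upper semicontinuity.

Apply (F2) with $\varphi=Lu$. The submean inequality for $|f|^2$ on discs of radius $\delta$ gives

$$|f(z)|^2\le C(1+|z|)^4K^{u_\delta(z)-u(0)}.\tag{6}$$

Substituting (5) into (6) gives three bounds, each invariant under reflection in both axes. Replace $f$ by the average of $f(z)$, $f(-z)$, $\overline{f(\bar z)}$ and $\overline{f(-\bar z)}$. This preserves the three bounds and $f(0)=1$, and makes $f$ even and real on $\mathbb R$.

Put $h_0(z)=f(z)^2(\sin z/z)^8$ and $h=K^{2\epsilon}h_0$. Since $|\operatorname{Im}z|\le d(z)$,

$$|\sin z/z|^8\le Ce^{8d(z)}(1+|z|)^{-8}\le CK^{(\rho_2-\rho')d(z)^2/2}(1+|z|)^{-8}.$$

The two upper bounds of the lemma follow, with an extra factor $CK^{-\epsilon}$ that is eventually below 1.

Finally, $h_0(0)=1$ and $|h_0|\le CK^\epsilon$ on $|z|\le\delta$. Cauchy's estimate for $h_0'$ shows that $h_0\ge1/2$ on $[0,cK^{-\epsilon}]$. Since $h_0\ge0$ on $\mathbb R$, we get $\int_0^1h\ge cK^\epsilon/2\ge1$ for large $K$. ∎

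*The explicit choice in Remark 3.* Let $g$ be as in Section B.3, where we showed $g\le1+d^2/3$. By (F1), $g\le1/2$ whenever $d$ is below some positive constant. Hence $g\in\mathcal U_{\rho''}$ for some finite $\rho''$. Taking convex combinations with $g/2\in\mathcal U_{1/3}$ shows that every $\rho_1>1/3$ admits $a>1/2$ with $ag\in\mathcal U_{\rho_1}$. For $u=ag$ and $\gamma\in(1/2,a)$, we may replace (F2) by

$$f(z)=\frac{\cosh\{(aL/2)\sqrt{1-z^2}\}}{\cosh(aL/2)}.$$

This function is entire and satisfies $|f|^2\le4K^{u-u(0)}$, which implies (6).

### B.7: Proof of Proposition 3

Step 2 of the algorithm runs out of patients with probability at most $2KJe^{-cn}=o(K^{-1})$. Both estimators are bounded. We may therefore analyze the version in which each cluster has an unlimited supply of further independent patients outside all folds.

Condition on the labels, and recall that $x_k=S_k\iota_k/\iota\in\Gamma$. By Poisson thinning, the counts for $(k,l)$ have the law in Lemma 2 with $x=x_k$. They are independent of $W_{kl}$.

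By the choice of $J$, for large $K$ we have $s\le1$ and $\rho_2Ls^2\le\theta$ for a fixed $\theta<1$. For $x\in\Gamma$, this gives

$$K^{\rho_2d(x+s\zeta)^2}\le e^{\theta|\zeta|^2},\qquad\frac1{1+|x+s\zeta|}\le\frac{1+|\zeta|}{1+|x|}.\tag{7}$$

Since $|G'|\le|h|$, Lemmas 2 and 3 and (7) yield

$$|\mathbb E\widehat G_{kl}-S_k|\le K^{-\gamma}|x_k|^{-3},\qquad{\rm var}\,\widehat G_{kl}\le CK^{1-2\gamma}|x_k|^{-8}.$$

As in (2), $\mathbb EW_{kl}^2\le CnLx_k^2$. Hence $(\widehat G_{kl}-S_k)W_{kl}$ has absolute mean at most $C\sqrt{nL}\,K^{-\gamma}$ and second moment at most $CnLK^{1-2\gamma}$. These terms are independent across $k$, and $J$ is fixed. Therefore

$$\mathbb E\Big\{\sum_k(\widehat Y_k-Y_k)\Big\}^2+\mathbb E\sum_k(\widehat Y_k-Y_k)^2\le CnLK^{2-2\gamma}.\tag{8}$$

When $\gamma>1/2$, the right side is $o(Kn)$, which proves replication.

*The PER.* Let $\Delta$ be the supremum over $\lambda\in[-1,1]$ of

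$$\Big|\sum_k\widehat Y_k(\lambda)-n(\lambda_{\rm PER}-\lambda)\sum_k\iota_k\Big|.$$

The expression inside is affine in $\lambda$, so the supremum is attained at an endpoint. By (2) and (8), $\mathbb E\Delta\le C(\sqrt{nL}\,K^{1-\gamma}+\sqrt{Kn})$. The definition of $\widehat\lambda_{\rm PER}$ gives $|\widehat\lambda_{\rm PER}-\lambda_{\rm PER}|\le2\Delta/(Kn\iota)$. The first risk bound now follows from (1).

*The ACER.* For all $z$,

$$|H(z)|\le\frac{CL}{1+|z|}\Big[1+K^{-\gamma+\{1+\rho_2d(z)^2\}/2}\Big].$$

For $|z|\ge1/L$, this follows directly from Lemma 3. For $|z|<1/L$, use the maximum principle and note that $K^{d^2}$ varies by a bounded factor on that disc.

Lemma 2 and (7) now give $\mathbb E\widehat H_{k1}^2\le CL^2(1+K^{1-2\gamma})x_k^{-2}$. So $\widehat H_{k1}W_{k1}(0)/(|I_1|\iota)$ has second moment at most $CL^2(1+K^{1-2\gamma})$. Its mean is $\beta_kx_kH(x_k)$, which is within $K^{-\gamma}$ of $\beta_k$. Averaging over the independent pairs proves the second risk bound. ∎

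### B.8: Proofs of Proposition 4 and Remark 1

*Part (a).* If $\rho>\rho^*$, apply Proposition 3 with $1/2<\gamma<\Psi(\rho)$.

If $\rho<\rho^*$, suppose that replicating statistics exist. By (2),

$$\sum_k\widehat Y_k(0)=n\lambda_{\rm PER}\sum_k\iota_k+O_p(\sqrt{Kn})$$

uniformly. Take $\Psi(\rho)<\gamma<1/2$. Whenever $|\lambda_{\rm PER}|\ge K^{-\gamma}$, the sign of this sum agrees with that of $\lambda_{\rm PER}$ with probability tending to one, uniformly. This contradicts Proposition 2.

*Parts (b) and (c).* The upper bounds follow from Proposition 3, since $\gamma$ can be arbitrarily close to $\Psi(\rho)$.

For $\rho<\rho^*$, apply Proposition 2 to the sign of an estimator. Its worst-case error is at least $\{1/2-o(1)\}K^{-\gamma}$ for every $\gamma>\Psi(\rho)$.

For the remaining lower bound, reveal the labels. Use the submodel of Section B.4 with $x=1$ in every pair and a common effect $\beta=\pm(KL)^{-1/2}$. Both estimands equal $\beta$. The cell probabilities are bounded away from zero and differ by $O(\iota|\beta|)$ between the two laws. The total Kullback–Leibler divergence is therefore $O(Kn\iota^2\beta^2)=O(1)$. Le Cam's two-point bound gives an error of at least $c(KL)^{-1/2}$. ∎

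*Remark 1.* The realized PER is the total effect among compliers divided by their number. That number has mean $N\ge2Kn\iota$ and variance at most $N$. The total effect minus $\lambda_{\rm PER}$ times that number has mean zero and variance at most $4N$. Hence the realized PER is within $O_p(N^{-1/2})$ of $\lambda_{\rm PER}$, and $N\ge K$ for large $K$.

Every cluster contains a complier, except on an event of probability at most $2Ke^{-n\iota}=o(1)$. Given positive complier counts, the $2K$ cluster effect ratios are independent, lie in $[-1,1]$, and have means $\beta_k$. Their average is therefore within $O_p(K^{-1/2})$ of $\lambda_{\rm ACER}$. ∎
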